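\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Convergence of Over-the-Air Hierarchical Vote via One Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majority voting lets edge workers train a shared model with one bit per coordinate, even when some workers are Byzantine and the votes are added by a noisy channel. Yang, Wu, Jiang, and Shi stated a non-convex convergence theorem for such a scheme, called Hierarchical Vote. We show that the theorem is false as printed and give a short proof of a corrected version. Two changes are unavoidable: a term $1/(2T)$ must become $1/2$, and the rate must depend on the voting margin when that margin is small. The proof bounds the response of the noisy decoder from below by a piecewise linear function and takes one expectation. It needs neither Gauss's nor Cantelli's inequality. The result is stronger than the one given by repairing the original argument, holds at every positive signal-to-noise ratio, and recovers the original rate constant whenever the margin exceeds an explicit threshold.
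\end{abstract}

\section{Introduction}\label{SecI}
Distributed learning over a wireless network is limited both by bandwidth and by the reliability of its workers. Signed stochastic gradient descent (SignSGD) with Majority Vote \cite{B18,B19} addresses the two problems together, since a one-bit message is cheap to send and gives its sender little influence. The authors in \cite{Sohn} added a local vote over redundantly allocated data, and the authors in \cite{Zhu} used over-the-air computation (AirComp) to let the channel count the votes. Yang, Wu, Jiang, and Shi \cite{Yang} combined these ideas. Their main result \cite[Theorem 3]{Yang} is a convergence rate under Byzantine attacks and receiver noise, derived from a decoding error bound \cite[Theorem 2]{Yang}.

The usual analysis comes from \cite{B18,B19}. It controls one stochastic sign by Gauss's inequality and a comparison of two cases. It then controls a vote by Cantelli's inequality, relaxed through $1+x^2\ge2x$. This route is followed in \cite{Yang}, and in \cite{Mengoli} for omniscient adversaries. The authors in \cite{Safaryan} expressed the descent directly through the probability of a correct sign. Most recently, the authors in \cite{Paz} gave a short counting argument that bounds the global error by a multiple of the local error. Their bound concerns a noiseless channel and does not vanish as workers are added at a fixed corruption level and local error, so it does not yield the rate studied here.

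The two theorems of \cite{Yang} cannot be proved literally, because both have counterexamples on a one-dimensional quadratic. We therefore prove corrected statements and show that the corrections are necessary.

\subsection{Contributions}
Our results are as follows. 1) We reduce both voting layers, including the receiver noise, to one pointwise inequality. Appendices \ref{AppA}, \ref{AppC}, and \ref{AppD} contain the entire convergence proof. 2) We show that the receiver noise costs only a positive multiplicative factor, which removes the channel condition of \cite{Yang}. 3) We give conditions under which the printed rate constant is valid, and examples showing that it is not valid in general.

\subsection{Organization and Notations}
Section \ref{SecII} describes the system, Section \ref{SecIII} states the results, Section \ref{SecIV} gives the counterexamples, and Section \ref{SecV} concludes. Proofs are in the appendices.

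\emph{Notations}: We write $[K]=\{1,\dots,K\}$, and $\pmb g(j)$ is the $j$-th entry of $\pmb g$. The variable $G$ is standard normal, $Q(x)=\Pr(G\ge x)$, and $\erf(x)=1-2Q(\sqrt2x)$. We set
\begin{equation}\label{theta}
\theta=\max_{x>0}\,xQ(x)\approx0.17 .
\end{equation}

\section{System Model}\label{SecII}
We use the system of \cite{Yang}, in which a server and $K$ edge workers minimize a loss $F:\mathbb R^d\to\mathbb R$.

\subsection{Hierarchical Vote Protocol}
The data are split into $K$ sub-datasets. Before training, worker $k$ receives sub-dataset $k$, and receives each other one independently with probability $p\in(0,1]$. Let $\mathcal S_k$ index its sub-datasets. In round $t$ the model is $\pmb\omega^{(t)}$ and the true gradient is $\pmb g^{(t)}=\nabla F(\pmb\omega^{(t)})$. An honest worker computes a gradient $\pmb g^{(t)}_{k,i}$ on a mini-batch of size $A$ for each $i\in\mathcal S_k$, and sends
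\[
\pmb m_k^{(t)}=\sign\Big(\sum\nolimits_{i\in\mathcal S_k}\sign\big(\pmb g^{(t)}_{k,i}\big)\Big)\in\{-1,1\}^d .
\]
Ties are broken by any fixed rule or by private coins.

\subsection{Byzantine Attack}
A fixed set of $B=cK$ workers is Byzantine, and the others form the honest set $\mathcal H$. Byzantine workers may collude and may see the true gradient and all honest messages. They send arbitrary vectors $\pmb m_k^{(t)}\in[-1,1]^d$. This includes the worst-case attack $-\sign(\pmb g^{(t)})$ analyzed in \cite{Yang}.

\subsection{Over-the-Air Model Aggregation}
After channel inversion, the server observes
\[
\hat{\pmb r}^{(t)}=\rho^{(t)}\sum\nolimits_{k=1}^K\pmb m_k^{(t)}+\operatorname{Re}\{\pmb n^{(t)}\},
\]
where $\pmb n^{(t)}\sim\mathcal{CN}(\pmb0,N_0\pmb I_d)$, $N_0>0$, and the power scaling factors $\rho^{(t)}>0$ are given. It updates
\[
\pmb\omega^{(t+1)}=\pmb\omega^{(t)}-\eta\hat{\pmb v}^{(t)},\qquad
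\hat{\pmb v}^{(t)}=\sign(\hat{\pmb r}^{(t)}).
\]
We put $\rho_{\min}=\min_{0\le t<T}\rho^{(t)}$. Measured in votes, the noise has standard deviation $\tau=\sqrt{N_0/2}\,/\rho^{(t)}$.

\section{Performance Analysis}\label{SecIII}
\subsection{Assumptions and Preliminaries}
The assumptions are those of \cite{Yang}, with the independence used in its proofs made explicit. The \emph{history} in round $t$ consists of the data allocation and all earlier rounds.

\begin{assumption}[Smoothness]\label{A1}
There is a nonzero vector $\pmb L$ with nonnegative entries such that, for all $\pmb\omega,\pmb u$,
\[
\big|F(\pmb\omega+\pmb u)-F(\pmb\omega)-\nabla F(\pmb\omega)^T\pmb u\big|\le\tfrac12\sum\nolimits_jL_j\pmb u(j)^2 .
\]
\end{assumption}

\begin{assumption}[Lower Bound]\label{A2}
$F(\pmb\omega)\ge F^*$ for all $\pmb\omega$.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{A3}
Given the history, all sample gradients and the receiver noise are independent. Each sample gradient has mean $\pmb g^{(t)}$, and its $j$-th entry has variance at most $\sigma_j^2$.
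\end{assumption}

\begin{assumption}[Gradient Noise]\label{A4}
Each entry of the sample gradient noise is symmetric and unimodal. That is, apart from a possible atom at $0$, it has an even density that is nonincreasing on $(0,\infty)$.
\end{assumption}

Fix a round $t$ and a coordinate $j$ with $\pmb g^{(t)}(j)\ne0$. Given the history, let $q_k$ and $P_{\rm err}$ be the probabilities that $\pmb m_k^{(t)}(j)$ and $\hat{\pmb v}^{(t)}(j)$, respectively, differ from $\sign(\pmb g^{(t)}(j))$.

\begin{definition}\label{Def}
The \emph{voting condition} holds at level $q$ if
\begin{equation}\label{cond}
\frac1{|\mathcal H|}\sum_{k\in\mathcal H}q_k\le q
\quad\text{and}\quad(1-c)(1-q)>\frac12 .
\end{equation}
We then define the \emph{margin} $\gamma=2(1-c)(1-q)-1>0$ and put $\kappa=2\sqrt{q(1-q)}\le1$.
\end{definition}

This is the hypothesis of \cite{Yang}, except that the $q_k$ may differ. Under it, with
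\[
\Delta(\rho)=1-\sqrt{\frac{1-c}{K}}-\frac{\sqrt{2N_0}}{K\rho},
\]
Theorem 2 of \cite{Yang} asserts that
\begin{equation}\label{claim2}
1-2P_{\rm err}\ge\Delta(\rho^{(t)}).
\end{equation}
Let $R_T=\E\big[\frac1T\sum_{t=0}^{T-1}\|\pmb g^{(t)}\|_1\big]$. For $\eta=1/\sqrt{T\|\pmb L\|_1}$ and under the channel condition $\Delta(\rho_{\min})>0$, Theorem 3 of \cite{Yang} asserts that
\begin{equation}\label{claim3}
R_T\le\frac{\sqrt{\|\pmb L\|_1}}{\Delta(\rho_{\min})\sqrt T}\Big(F(\pmb\omega^{(0)})-F^*+\frac1{2T}\Big).
\end{equation}
Section \ref{SecIV} refutes both assertions. We now give their replacements.

\subsection{Byzantine-Tolerant Error Bound}
The following lemma handles every vote in the system.

\begin{lemma}\label{Lem}
Let $\tau\ge0$ and $\psi(x)=1-2\Pr(x+\tau G\le0)$. If $X$ is independent of $G$, $\E X\ge\mu>0$, and $\Var X\le v^2$ with $v\ge0$, then
\[
1-2\Pr(X+\tau G\le0)\ge\psi(\mu)\Big(1-\frac v\mu\Big).
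\]
\end{lemma}
\begin{proof}
See Appendix \ref{AppA}.
\end{proof}

With $\tau=0$, the lemma bounds the local error in terms of the ratio $J_j=\sqrt A\,|\pmb g^{(t)}(j)|/\sigma_j\in(0,\infty]$.

\begin{theorem}\label{T1}
Under Assumptions \ref{A3} and \ref{A4}, every honest worker satisfies
\begin{equation}\label{local}
q_k\le\frac{\sqrt3}{2J_j\sqrt{|\mathcal S_k|}}.
\end{equation}
At a fixed model, the average of $q_k$ over the data allocation is at most $\sqrt3/(2J_j\sqrt{Kp})$.
\end{theorem}
\begin{proof}
See Appendix \ref{AppB}.
\end{proof}

These are the bounds of \cite[Proposition 1 and Theorem 1]{Yang}, improved by the factor $\sqrt3/2$. Their only role is to supply a level $q$ for (\ref{cond}). During training the model depends on the allocation, so (\ref{local}) is the form to use. With $\tau>0$, the lemma bounds the global error.

\begin{theorem}\label{T2}
Under Assumption \ref{A3} and condition (\ref{cond}), every attack satisfies $1-2P_{\rm err}\ge\Delta_\star(\rho^{(t)})$, where
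\begin{align}
\Delta_\star(\rho)&=\bigg(1-\frac\kappa\gamma\sqrt{\frac{1-c}K}\bigg)\erf\bigg(\frac{K\gamma\rho}{\sqrt{N_0}}\bigg)\label{product}\\
&\ge1-\frac\kappa\gamma\sqrt{\frac{1-c}K}-\frac\theta\gamma\,\frac{\sqrt{2N_0}}{K\rho}.\label{additive}
\end{align}
In particular, (\ref{claim2}) holds whenever $\gamma\ge\max\{\kappa,\theta\}$.
\end{theorem}
\begin{proof}
See Appendix \ref{AppC}.
\end{proof}

The right side of (\ref{additive}) is $\Delta(\rho)$ with weights $\kappa/\gamma$ and $\theta/\gamma$ on its two losses. Both weights are at most one if, for example, $c\le0.2$ and $q\le0.05$, or $c\le0.4$ and $q\le0.009$. By (\ref{product}), the channel has no effect on whether $\Delta_\star$ is positive.

\subsection{Convergence Analysis on Non-Convex Settings}
\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\eta=1/\sqrt{T\|\pmb L\|_1}$. Suppose that (\ref{cond}) holds almost surely, at a fixed level $q$, in every round and every coordinate with $\pmb g^{(t)}(j)\neq0$. If $\Delta_\star(\rho_{\min})>0$, then under every attack
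\begin{equation}\label{main}
R_T\le\frac{\sqrt{\|\pmb L\|_1}}{\Delta_\star(\rho_{\min})\sqrt T}\Big(F(\pmb\omega^{(0)})-F^*+\frac12\Big).
\end{equation}
Moreover, $\Delta_\star\ge\Delta$ whenever $\gamma\ge\max\{\kappa,\theta\}$.
\end{theorem}
\begin{proof}
See Appendix \ref{AppD}.
\end{proof}

This is the corrected main theorem. The next result is not used in its proof, but shows how much more of the printed constant can be kept.

\begin{proposition}\label{Prop}
Assume the hypotheses of Theorem \ref{T2}.
\begin{enumerate}
\item If $\gamma>\theta$ and $K(\gamma-\theta)^4\ge4$, then $1-2P_{\rm err}\ge\Delta(\rho^{(t)})$.
\item If all honest $q_k$ are equal, then for every $\gamma>0$,
\[
1-2P_{\rm err}\ge\gamma\erf\big(K\rho^{(t)}/\sqrt{N_0}\big)\ge\gamma\Delta(\rho^{(t)}).
\]
\end{enumerate}
If the respective hypothesis holds throughout training, then the bound (\ref{main}) and its positivity requirement may be stated with $\Delta$ in case 1), or $\gamma\Delta$ in case 2), in place of $\Delta_\star$.
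\end{proposition}
\begin{proof}
See Appendix \ref{AppE}.
\end{proof}

The proof in \cite{Yang} gives all honest workers the same error probability. In that setting, case 2) covers the whole parameter range of the printed theorem: (\ref{claim3}) becomes true when $1/(2T)$ is replaced by $1/2$ and $\Delta$ by $\gamma\Delta$.

\emph{Remark 1 (Scope)}: As in \cite{Yang}, the voting condition is a hypothesis on the whole trajectory, and persistent gradient noise can violate it near a stationary point. When the $q_k$ differ and $\gamma\le\kappa\sqrt{(1-c)/K}$, we claim no rate. The repaired argument of \cite{Yang} gives none there either.

\subsection{Comparison with Existing Proofs}
Two steps of \cite{Yang} need repair. Its Appendix C uses $K(1-c)(1-q)$ as the distance from the mean vote count to the threshold $K/2$, whereas that distance is $K\gamma/2$. Its Appendix D sums $T$ copies of $1/(2T)$ to $1/(2T)$. With these two steps corrected, the argument gives (\ref{main}) with $\Delta_\star$ weakened to the right side of (\ref{additive}) and $\theta$ replaced by $1$.

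Our simplification lies in the probabilistic part. Lemma \ref{Lem} replaces both applications of Cantelli's inequality, their relaxations, and the separation of the noise variance from the vote variance. For $\tau=0$ its conclusion is the known bound used in \cite{B18,B19,Mengoli}, and its proof amounts to Markov's inequality for $(\mu-X)_+$. What we add is that the same minorant works for a noisy decoder, which gives the product (\ref{product}).

For a single sign, one use of Jensen's inequality replaces Gauss's inequality and its two cases. Slightly weaker closed forms appear in \cite[Lemma 1]{Safaryan} and \cite{Mengoli}. The two facts on unimodal laws that we reprove are due to Khinchin and Wintner (see \cite{DJ}). The descent step is the standard one \cite{B18,Safaryan}. The pairing of opposite tallies in Appendix \ref{AppE} is in the spirit of Simmons' inequality for the binomial law \cite{PR}.

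\section{Counterexamples}\label{SecIV}
\subsection{Settings}
Let $d=1$ and let every sample have loss $\omega^2/2$. Assumptions \ref{A1}--\ref{A4} hold with $L_1=1$, $F^*=0$, and $\sigma_1=0$, and $\eta=1/\sqrt T$. Take $\omega^{(0)}$ to be an odd multiple of $\eta/2$. Every iterate is then such a multiple, so $|g^{(t)}|\ge\eta/2$. Honest workers never err, and (\ref{cond}) holds with $q=0$ and $\gamma=1-2c$ for every $c<1/2$. Keep $\rho^{(t)}$ constant and let the Byzantine workers send $-\sign(g^{(t)})$. Then
\[
P_{\rm err}=Q\Big(\frac{K\gamma}\tau\Big),\qquad
\Delta=1-\sqrt{\frac{1-c}K}-\frac{2\tau}K .
\]
Adding uniform gradient noise of half-width less than $\eta/2$ would change no vote.

\subsection{The Additive Term}
Take $\omega^{(0)}=\eta/2$ and any parameters with $c<1/2$ and $\Delta>0$. Then $R_T\ge\eta/2$, while the right side of (\ref{claim3}) equals $5\eta/(8T\Delta)$. Hence (\ref{claim3}) fails for every $T>5/(4\Delta)$. Letting $T\to\infty$ and $\Delta\to1$ shows that no constant below $1/2$ can replace $1/(2T)$.

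\subsection{The Decoding Error Bound}
For $K=100$, $B=49$, and $\tau=10$, we have $P_{\rm err}=Q(0.2)>0.42$, while (\ref{claim2}) asserts $P_{\rm err}<0.14$.

More generally, fix a rational $\gamma\in(0,\theta)$, let $x_*$ attain (\ref{theta}), and take $\tau=K\gamma/x_*$. Then $1-2P_{\rm err}=1-2\theta/x_*$, whereas $\Delta\to1-2\gamma/x_*$ as $K\to\infty$ with $cK$ an integer. Thus (\ref{claim2}) fails for large $K$, and the threshold $\theta$ in Theorem \ref{T2} and Proposition \ref{Prop} cannot be lowered.

\subsection{The Dependence on the Margin}
For an integer $n\ge2$, take $T=n^2$, $K=8n+1$, $B=4n$, $\tau=K/4$, and $\omega^{(0)}=1+\eta/2$. Then $\gamma=1/K$, $\Delta>1/4$, and $F(\omega^{(0)})<1$. The conditional mean of each step has magnitude $\eta(1-2Q(4/K))\le4\eta/K$. For $t<T$ this gives
\[
\E|g^{(t)}|\ge\E\,\omega^{(t)}\ge1-4n/K>1/2 .
\]
With any constant $C\ge0$ in place of $1/(2T)$, the right side of (\ref{claim3}) is at most $4(1+C)/n$, which tends to zero. Correcting the additive term alone is therefore not enough. In fact $R_T>1/(18\gamma\sqrt T)$ here, so a factor of order $1/\gamma$ is necessary.

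\section{Conclusions}\label{SecV}
One piecewise linear minorant controls both layers of over-the-air Hierarchical Vote. It yields an $O(1/\sqrt T)$ rate in which voting errors and receiver noise appear as separate factors. The result corrects the theorem of \cite{Yang} in two places, and a quadratic loss shows that neither correction can be omitted.

\appendices
\section{Proof of Lemma \ref{Lem}}\label{AppA}
We claim that, for all real $z$,
\begin{equation}\label{point}
\frac{\psi(\mu z)}{\psi(\mu)}\ge\min\{1,2z-1\}=z-|z-1| .
\end{equation}
For $\tau=0$ the left side is $1$ if $z>0$ and $-1$ otherwise, so this is clear. For $\tau>0$, the function $\psi$ is odd, increasing, and concave on $[0,\infty)$. The left side is therefore at least $\min\{1,z\}$ for $z\ge0$, and at least $\min\{-1,z\}$ for $z<0$. Each bound implies (\ref{point}).

Lowering $X$ by a constant can only increase $\Pr(X+\tau G\le0)$, so we may assume $\E X=\mu$. Put $z=X/\mu$ in (\ref{point}) and take expectations. Since $\E\psi(X)=1-2\Pr(X+\tau G\le0)$ and $\E|X-\mu|\le v$, the lemma follows. \qed

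\section{Proof of Theorem \ref{T1}}\label{AppB}
By symmetry assume $g=\pmb g^{(t)}(j)>0$. Slicing the density horizontally shows that the symmetric unimodal laws are exactly the mixtures of centered uniform laws. A sum of two independent centered uniforms has a trapezoidal density, so this class is closed under independent sums. The mini-batch noise thus has the law of $UW$, where $U$ is uniform on $[-1,1]$, $W\ge0$ is independent of $U$, and $\E W^2\le3\sigma_j^2/A$. By Jensen's inequality,
\begin{align*}
\E\sign(g+UW)&=\E\min\{1,g/W\}\\
&\ge\E(1+W^2/g^2)^{-1/2}\\
&\ge(1+3/J_j^2)^{-1/2}=:\beta .
\end{align*}
The sum of the $n=|\mathcal S_k|$ local signs has mean at least $n\beta$ and variance at most $n(1-\beta^2)$. Lemma \ref{Lem} with $\tau=0$ gives $q_k\le\sqrt{1-\beta^2}/(2\beta\sqrt n)$, which is (\ref{local}). Finally, $n-1$ is binomial with parameters $K-1$ and $p$, so
\[
\big(\E n^{-1/2}\big)^2\le\E\frac1n=\int_0^1(1-p+px)^{K-1}dx\le\frac1{Kp}.
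\]
This proves the averaged bound. \qed

\section{Proof of Theorem \ref{T2}}\label{AppC}
Condition on the history. Let $s=\sign(\pmb g^{(t)}(j))$ and
\[
X=\sum\nolimits_{k\in\mathcal H}s\,\pmb m_k^{(t)}(j)-B .
\]
Under any attack, $s\,\hat{\pmb r}^{(t)}(j)/\rho^{(t)}\ge X+\tau G$, where $\tau G=s\operatorname{Re}\{\pmb n^{(t)}(j)\}/\rho^{(t)}$ is independent of $X$. Hence $P_{\rm err}\le\Pr(X+\tau G\le0)$. By (\ref{cond}), the concavity of $x(1-x)$, and $q<1/2$,
\begin{align*}
\E X&\ge(1-c)K(1-2q)-cK=K\gamma,\\
\Var X&=\sum\nolimits_{k\in\mathcal H}4q_k(1-q_k)\le\kappa^2(1-c)K .
\end{align*}
Lemma \ref{Lem} gives $1-2P_{\rm err}\ge(1-a)(1-b)=\Delta_\star(\rho^{(t)})$, where
\[
a=\frac\kappa\gamma\sqrt{\frac{1-c}K},\qquad
b=2Q\Big(\frac{K\gamma}\tau\Big)\le\frac{2\theta\tau}{K\gamma}.
\]
Since $(1-a)(1-b)\ge1-a-b$, we also obtain (\ref{additive}). \qed

\section{Proof of Theorem \ref{T3}}\label{AppD}
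Put $\delta=\Delta_\star(\rho_{\min})>0$. Theorem \ref{T2} and the monotonicity of $\erf$ give $1-2P_{\rm err}\ge\delta$ in every round. Given the history, $\pmb g^{(t)}(j)\hat{\pmb v}^{(t)}(j)$ therefore has mean at least $\delta|\pmb g^{(t)}(j)|$, and this also holds when $\pmb g^{(t)}(j)=0$. By Assumption \ref{A1} and $\eta^2\|\pmb L\|_1=1/T$,
\[
\eta\delta\,\E\|\pmb g^{(t)}\|_1\le\E F(\pmb\omega^{(t)})-\E F(\pmb\omega^{(t+1)})+\frac1{2T}.
\]
Summing over $t<T$ and using Assumption \ref{A2} gives $\eta T\delta R_T\le F(\pmb\omega^{(0)})-F^*+\frac12$, which is (\ref{main}). The comparison with $\Delta$ follows from (\ref{additive}). \qed

\section{Proof of Proposition \ref{Prop}}\label{AppE}
Let $X$ be as in Appendix \ref{AppC}.

1) An error requires $X\le\theta K$ or $\tau G\le-\theta K$. By Chebyshev's inequality, $(\gamma-\theta)^2\ge2/\sqrt K$, and (\ref{theta}),
\[
P_{\rm err}\le\frac{1-c}{K(\gamma-\theta)^2}+Q\Big(\frac{\theta K}\tau\Big)
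\le\frac12\sqrt{\frac{1-c}K}+\frac\tau K .
\]
This is $1-2P_{\rm err}\ge\Delta(\rho^{(t)})$.

2) Let $q'$ be the common error probability and $\pi(x)=\Pr(X=x)$. Since $\E X>0$, there is a largest $x_0>0$ with $\pi(x_0)>\pi(-x_0)$, and $x_0\le K-2B$. We claim that $\pi(x)\ge\pi(-x)$ for $0<x\le x_0$.

If $q'=0$, then $X$ is a positive constant and the claim is clear. Otherwise, $(X+K)/2$ is binomial with parameters $K-B$ and $1-q'$. For integers $0<x\le x_0$ of the same parity as $K$,
\[
\frac{\pi(-x)}{\pi(x)}=\Big(\frac{q'}{1-q'}\Big)^x\prod_{i=0}^{B-1}\frac{K-2i+x}{K-2i-x}.
\]
The logarithm of the right side is convex in real $x\in[0,x_0]$, vanishes at $0$, and is negative at $x_0$. This proves the claim.

Thus $\pi(x)-\pi(-x)$ is nonnegative on $(0,x_0]$ and nonpositive beyond $x_0$. Since $\psi$ is odd and $\psi(x)/x$ is nonincreasing for $x>0$,
\begin{align*}
1-2P_{\rm err}&\ge\E\psi(X)=\sum_{x>0}\psi(x)\big(\pi(x)-\pi(-x)\big)\\
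&\ge\frac{\psi(x_0)}{x_0}\,\E X\ge\gamma\psi(K).
\end{align*}
Here $\psi(K)=\erf(K\rho^{(t)}/\sqrt{N_0})\ge1-2\theta\tau/K\ge\Delta(\rho^{(t)})$.

Finally, $\Delta$ increases with $\rho$, and Appendix \ref{AppD} uses only a uniform bound $1-2P_{\rm err}\ge\delta>0$. This gives the two convergence statements. \qed

\end{document}
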